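# A short proof of Vaidya's $O(m^{1.5}nL)$ bound for linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Vaidya's theorem that a linear program with $m$ constraints and $n$ variables, whose feasible region is bounded and has an interior point, can be solved exactly and deterministically in $O(m^{1.5}nL)$ arithmetic operations on $O(L)$-bit numbers. Here $L$ is a given bound on the bit length of $m+n$ and of the subdeterminants of the data, written over a known common denominator. The algorithm stores one explicit inverse. It refreshes the weight of a constraint when its error exceeds a tolerance that depends only on the largest power of two dividing the iteration number. The cost of the refreshes is then a convergent series, for any matrix multiplication exponent below $2.5$.

## 1. Introduction

Consider the linear program

$$\max\ c^Tx\qquad\text{s.t.}\quad Ax\ge b,$$

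with $A\in\mathbb Q^{m\times n}$, $b\in\mathbb Q^m$ and $c\in\mathbb Q^n$. Throughout, the polytope $P=\{x:Ax\ge b\}$ is bounded and has an interior point, so $m>n$ and $A$ has rank $n$. A *minor* is the determinant of a square submatrix of $\begin{bmatrix}c^T&0\\A&b\end{bmatrix}$. Let $\det_{\max}$ be the largest absolute value of a minor, let $\rho$ be a common denominator of the minors ($\rho=1$ for integer data), and put

$$L=\log_2(1+\det\nolimits_{\max})+\log_2\rho+\log_2(m+n).$$

We regard $\rho$ and $L$ as given. An upper bound may be used in place of $L$.

**Theorem (Vaidya [21]).** *Under these assumptions, an exact optimal point can be found deterministically in $O(m^{1.5}nL)$ arithmetic operations on numbers of $O(L)$ bits.*

In [21], $\rho$ is a common denominator of the entries only. The definitions agree for integer data. For rational data, the $O(L)$ bound on the size of vertices used in [21] needs the present definition. For example, minimizing $x_n$ subject to $x_1\ge1$, $x_{i+1}\ge x_i/3$ and $x_i\le2$ gives $3^{1-n}$, although the entries have denominator $3$ and all minors are $O(n)$.

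Karmarkar [13] introduced the idea of updating the weights in the Newton matrix only when they have drifted. Renegar [16] showed that $O(\sqrt mL)$ iterations suffice, and Gonzaga [10] and Vaidya [20] combined the two ideas. To reach an average of $O(mn)$ operations per iteration, Vaidya [21] divides the iterations into periods and precomputes two matrices in each period. He represents the inverse implicitly, maintains two auxiliary matrices by batched products and by bordering, and balances these costs through the length of the period. His paper cites the convergence analysis, and defers its Update Lemma and the precision analysis to a full version.

Later algorithms are faster when $m$ is close to $n$ [1, 5, 12], but their bounds are at least quadratic in $m$. The algorithm of [3] for large $m$ is randomized and considerably more involved. The simplest treatments that we know are those of van den Brand [2] and of Lee and Vempala [14], and the latter is closest to ours. Every $2^j$ steps, Lee and Vempala update the coordinates that have moved by more than about $1/\log m$ during the last $2^j$ steps. They use this schedule inside a robust interior point method with a soft-max potential. Their rule consults past iterates, its accuracy comes from adding errors over all scales, and it would leave a power of $\log m$ in the bound above.

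We keep the powers of two from [14], but let the *tolerance* depend on $j$ and compare each slack only with its stored value. Accuracy then holds by definition, and a single triangle inequality counts the updates. All updates are made in the same way, by the Woodbury formula applied to an explicit inverse. There are no periods, precomputations, stored iterates or potential functions, and nothing has to be balanced.

This rule is our contribution, and the other ingredients are known. The analysis of the Newton step is a weighted form of the dual-estimate argument of Roos and Vial [17]. A convergent sum over scales like the one in section 3 is used in [23], for a hierarchy of inverses in an oracle method for convex optimization.

Beyond textbook linear algebra and duality, we use only fast matrix multiplication, in the following form. *For some constant $0<\gamma<1/2$, two $q\times q$ matrices can be multiplied in $O(q^{2+\gamma})$ operations, by recursive use of a fixed bilinear identity with rational coefficients* [6]. A nonsingular $q\times q$ matrix can then be inverted at the same cost [4, 19]. By cutting into square blocks, a product with dimensions $q\le q'\le q''$, in any order, costs $O(q''q'q^\gamma)$. The proof in [21] uses $\gamma=0.4$. We need neither that value nor the recent exponent $9/4$ [15].

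Section 2 gives the algorithm and section 3 bounds its cost. Together they replace the whole argument of [21], including the lemmas stated there without proof. Sections 4 and 5 supply the remaining matters that [21] cites or defers: the starting point, the exact optimum and the precision. We do not treat the specializations to network flows announced in [21].

## 2. A path following algorithm with varying tolerances

Products and quotients of vectors are taken coordinatewise, and $\|\cdot\|$ is the Euclidean or spectral norm. Let $a_i^T$ be the $i$th row of $A$, let $s=Ax-b$ be the vector of slacks, and put $N=2^{\lceil L\rceil}$. Call $x$ *centered for* $t>0$ if $s>0$ and there is a vector $y$ with

$$A^Ty+tc=0,\qquad \|ys-\mathbf 1\|\le0.1 .$$

The vector $y$ appears only in the analysis.

The algorithm starts from a point centered for some $t\ge2^{-O(L)}$; section 4.1 provides one. It stores approximate slacks $\bar s$, initially equal to $s$, and the matrix

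$$X=H^{-1},\qquad\text{where}\quad H=\sum_{i=1}^m a_ia_i^T/\bar s_i^{\,2}.$$

Put $\alpha=1/(20\lceil\sqrt m\,\rceil)$ and $\theta_j=1+1/(j+10)$, so that $1.1=\theta_0>\theta_1>\cdots>1$. The *level* of iteration $k\ge1$ is the largest $j$ such that $2^j$ divides $k$. An iteration of level $j$ consists of three steps.

1. $x:=x+X\,(tc+A^T(\mathbf 1/s))$, and then $s:=Ax-b$.
2. $t:=(1+\alpha)t$.
3. *Refresh* every row $i$ with $s_i/\bar s_i\notin[1/\theta_j,\theta_j]$ by setting $\bar s_i:=s_i$. Update $X$ accordingly.

The algorithm halts when $t\ge4N^{10}$, which happens after $T=O(\sqrt mL)$ iterations. Section 4.2 turns the last point into an exact optimum. The analysis rests on two lemmas.

**Step Lemma.** *Every iteration ends with $x$ centered for $t$. The slacks $s$ and $s'$ before and after the iteration satisfy $\|s'/s-\mathbf 1\|<1/8$.*

**Refresh Lemma.** *An iteration of level $j$ refreshes at most $4^j(j+11)^4$ rows.*

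**Proof of the Step Lemma.** Assume that $x$ is centered at the start of the iteration, with witness $y$. Let $h$ be the move in Step 1, and put

$$v=ys-\mathbf 1,\qquad u=Ah/s,\qquad w=(s/\bar s)^2 .$$

Then $s'=s(\mathbf 1+u)$, and Step 3 guarantees $1/1.21\le w_i\le1.21$. Since $tc=-A^Ty$, the equation $Hh=tc+A^T(\mathbf 1/s)$ reads

$$A^T\big((wu+v)/s\big)=0. \tag{1}$$

Multiplying by $h^T$ gives $\sum_i w_iu_i^2=-u^Tv$. Hence $\|u\|\le1.21\|v\|\le0.121$, and $s'>0$.

Put $y'=y-(wu+v)/s=(\mathbf 1-wu)/s$. By (1), $A^Ty'+tc=0$. Moreover

$$\|y's'-\mathbf 1\|=\|(\mathbf 1-w)u-wu^2\|\le0.21\cdot0.121+1.21\cdot0.121^2<0.044 .$$

So $(1+\alpha)y'$ is a witness for the parameter $(1+\alpha)t$, because

$$\|(1+\alpha)y's'-\mathbf 1\|\le1.05\cdot0.044+\alpha\sqrt m<0.097.\qquad\blacksquare$$

**Proof of the Refresh Lemma.** Call $|\ln(s_i/\bar s_i)|$ the error of row $i$. In iteration $l$, Step 1 raises this error by at most $d^l_i=|\ln(s_i'/s_i)|$, and Step 3 never raises it. The Step Lemma gives $\|d^l\|\le1$.

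Let iteration $k$ have level $j$. Then $k-2^j$ is zero or has level greater than $j$, so at the end of that iteration every error was at most $\ln\theta_{j+1}$. A row refreshed in iteration $k$ has reached an error above $\ln\theta_j$. Its coordinate in the vector $d=\sum_{k-2^j<l\le k}d^l$ therefore exceeds

$$\ln(\theta_j/\theta_{j+1})=-\ln\big(1-(j+11)^{-2}\big)\ge(j+11)^{-2}.$$

Since $\|d\|\le2^j$, there are at most $4^j(j+11)^4$ such coordinates. ■

## 3. Counting the arithmetic operations

Forming and inverting the first $H$ takes $O(mn^{1+\gamma})$ operations. Apart from the update of $X$, each iteration takes $O(mn)$. We prove the following bound on the update below.

**Lemma 3.1.** *When $q$ rows are refreshed, $X$ can be updated in $O(mnq^\gamma)$ operations.*

At most $T/2^j$ iterations have level $j$. By the Refresh Lemma, the cost of all updates is therefore at most a constant times

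$$\sum_{j\ge0}\frac T{2^j}\,mn\,\big(4^j(j+11)^4\big)^\gamma=Tmn\sum_{j\ge0}\frac{(j+11)^{4\gamma}}{2^{(1-2\gamma)j}} .$$

The series converges because $\gamma<1/2$. Thus the algorithm performs $O(Tmn)=O(m^{1.5}nL)$ operations.

**Proof of Lemma 3.1.** Suppose first that $q\le n$. For the refreshed indices $i$, and with the old values $\bar s_i$, let $U$ have rows $a_i^T/\bar s_i$ and let $\Delta$ be diagonal with entries $(\bar s_i/s_i)^2-1$. The new matrix is $H'=H+U^T\Delta U$, and the Woodbury formula gives its inverse as

$$X'=X-XU^TK^{-1}\Delta UX,\qquad K=I+\Delta UXU^T. \tag{2}$$

The $q\times q$ matrix $K$ is invertible, since $\det K=\det H'/\det H$. Each product in (2) has one dimension equal to $q$ and the other two at most $n$. So (2) costs $O(n^2q^\gamma)$ operations.

If $q>n$, apply (2) successively to at most $\lceil m/n\rceil$ groups of at most $n$ rows. ■

## 4. Starting and stopping

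A quotient of two minors is a fraction whose numerator and denominator are at most $N$ in absolute value. By Cramer's rule, this applies to the coordinates, slacks and objective value of a vertex. It also applies to the entries of a basic dual solution, and of the inverse of a nonsingular submatrix of $A$. Note also that $m+n\le N$.

### 4.1. The starting point

We use the usual artificial variable with a large penalty. Put $Q=20N^4$ and consider

$$\max\ c^Tx-N^2\tau\qquad\text{s.t.}\quad Ax+\tau\mathbf 1\ge b,\quad -N\le x_j\le N,\quad 0\le\tau\le2Q. \tag{3}$$

This program has $O(m)$ constraints and $n+1$ variables. Expanding along the column of $\tau$ and the right-hand side shows that its minors are multiples of $\rho^{-2}$ of size $O(N^9)$. So its parameter is $O(L)$.

**Lemma 4.1.** *The optimal points of (3) are the pairs $(x^*,0)$ with $x^*$ optimal for the original program. The point $(0,Q)$ is centered for $t=m/(N^2Q)$, and all its slacks are at least $1$.*

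**Proof.** The original program has a basic optimal dual solution $y^*\ge0$. It satisfies $A^Ty^*=-c$ and $\mathbf 1^Ty^*\le nN<N^2$, and $-b^Ty^*$ is the optimal value. Every feasible point of (3) obeys

$$c^Tx-N^2\tau\le-b^Ty^*-(N^2-\mathbf 1^Ty^*)\,\tau .$$

As $P$ lies in the box $|x_j|\le N$, the first claim follows.

The slacks at $(0,Q)$ are $Q-b_i$, $N$ and $Q$. Put $z=A^T\mathbf 1/Q+tc$. Let $y$ equal $1/Q$ on the first $m$ constraints and on both bounds for $\tau$. Let it equal $1/N$ on $x_j\ge-N$, and $1/N+z_j$ on $-x_j\ge-N$. This $y$ satisfies the linear equation required of a witness. The nonzero entries of $ys-\mathbf 1$ are among the $m+n\le N$ numbers $-b_i/Q$ and $Nz_j$. Each has size at most $2N^3/Q=0.1/N$. ■

We run the algorithm on (3). From now on $A,b,c,m,n,\rho,L,N$ and $P$ refer to that program.

### 4.2. The exact optimum

We identify the optimal face and move onto it, as in [22]. Let $x$ be centered for $t$, and let $\hat x\in P$ have slacks $\hat s$. Then $tc^T(\hat x-x)+y^T\hat s=y^Ts$. Since $0.9\le y_is_i\le1.1$, we obtain

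$$t\,c^T(\hat x-x)+0.9\sum_i\hat s_i/s_i\le1.1\,m. \tag{4}$$

**Lemma 4.2.** *From a point $x$ centered for $t\ge4N^{10}$, an optimal point can be computed in $O(m^{1+\gamma}n)$ operations.*

**Proof.** Let $Z$ be the set of constraints that are tight at every optimal point. If $i\notin Z$, some optimal vertex has $\hat s_i\ge1/N$, and (4) gives $s_i\ge1/(2N^2)$.

By (4), $c^Tx$ is within $2N/t$ of the optimum, while a non-optimal vertex falls short by at least $1/N^2$. So when $x$ is written as a convex combination of vertices, the non-optimal ones have total weight at most $2N^3/t$. Hence $s_i\le2N^4/t\le1/(2N^6)$ for $i\in Z$. Thus $Z$ can be read off from $s$.

Apply Gauss–Jordan elimination to the consistent system $A_Zx^*=b_Z$, and take the solution that agrees with $x$ outside the pivot columns. On the pivot columns, $x^*-x$ is the inverse of a submatrix of $A$ applied to a subvector of $-s_Z$. Its entries are therefore at most $nN/(2N^6)\le1/(2N^4)$ in size, and no slack changes by more than $1/(2N^2)$. So $x^*$ is feasible and tight on $Z$. An optimal dual solution vanishes outside $Z$, so $x^*$ is optimal by complementary slackness.

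The elimination is done by halves, as in [11, 18]. Given $q$ rows $G$, it returns rows $R$ with the same span that contain an identity matrix in a set $J$ of pivot columns. A single row is dropped if it is zero, and otherwise divided by its first nonzero entry. For $q>1$, split $G$ into halves $G_1,G_2$, and let $[J]$ select columns. Obtain $R_1,J_1$ from $G_1$, and then $R_2,J_2$ from $G_2-G_2[J_1]R_1$. Return $R_1-R_1[J_2]R_2$ together with $R_2$. The two products cost $O(nq^{1+\gamma})$, which sums to $O(nm^{1+\gamma})$ over the recursion. ■

Each matrix in this recursion is part of an ordinary Gauss–Jordan tableau. Up to sign, its entries are minors divided by the product of the pivots used so far, which is itself a minor [8]. The matrix thus has a known common denominator of $O(L)$ bits, and the products can be computed exactly on $O(L)$-bit integers.

## 5. Precision of the arithmetic operations

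It remains to carry out section 2 with $O(L)$-bit numbers. We compute the slacks exactly from the stored $x$, so the tests in Step 3 are exact. All other results are rounded to multiples of $\varepsilon=2^{-p}$. A matrix product is first computed exactly and then rounded. After its coefficients are scaled to integers, a bilinear recursion of depth $O(\log m)$ adds only $O(\log m)$ bits to the length of a product of entries.

Call a quantity *tiny* if it is at most $2^{O(L)}\varepsilon$, with a constant independent of $p$. We take $p$ to be a sufficiently large multiple of $L$. We show by induction that $x$ stays centered and that $E=X^{-1}-H$ stays tiny. Tracking this backward error follows [9], and the analysis of recursive inversion is in the manner of [7].

**Magnitudes.** All slacks and coordinates in $P$ are at most $N$, as is $|c^Tx|$. Taking $\hat x$ in (4) to be the starting point shows that a centered iterate has $s_i\ge2^{-O(L)}$. The same bounds hold for $\bar s_i$, which is an earlier slack. Since (3) has a unit row for every variable, $N^{-2}I\preceq H\preceq2^{O(L)}I$.

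**The first inverse.** Start from $X=I/\operatorname{tr}H$, for which $\|I-HX\|\le1-2^{-O(L)}$. The Newton–Schulz step $X:=2X-XHX$ squares the residual $I-HX$, up to a tiny error. After $O(L)$ steps the residual, and hence $E$, is tiny. This costs $O(n^{2+\gamma}L)$ operations, which is within the bound of the Theorem.

**Steps 1 and 2.** While $E$ is tiny, the computed $x$ and $t$ differ by tiny amounts from the results of an exact step. The margins $0.097<0.1$ and $0.121<1/8$ absorb these errors. So the Step Lemma and the Refresh Lemma remain true.

**Step 3.** In (2) we have $1/(1.1\cdot\frac98)\le\bar s_i/s_i\le1.1/\frac78$, so $\|\Delta\|\le0.6$. Also $U^TU\preceq H$, so $\|UH^{-1}U^T\|\le1$. The computed $K$ therefore satisfies $\|I-K\|\le2/3$.

We invert $K$ by Strassen's recursion [19]. It inverts the leading half-size block $K_{11}$ and the Schur complement $K'=K_{22}-K_{21}K_{11}^{-1}K_{12}$, and takes a constant number of sums and products. A bound $\|I-K\|\le\lambda<1$ clearly passes to $K_{11}$. It also passes to $K'$. Indeed, given a vector $g$, put $f=-K_{11}^{-1}K_{12}g$. Then $I-K$ maps $(f,g)$ to $(f,(I-K')g)$, which forces $\|(I-K')g\|\le\lambda\|g\|$.

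For $\lambda\le3/4$, all these matrices and their inverses thus have norm $O(1)$. Suppose both recursive calls invert the matrices handed to them with error at most $\eta\ge n\varepsilon$. Then the matrix handed to the second call is within $O(\eta)$ of $K'$, and $K$ is inverted with error $O(\eta)$. Over $O(\log n)$ levels the error is $n^{O(1)}\varepsilon$. The bound $\lambda$ grows from $2/3$ by a tiny amount per level, so it stays below $3/4$.

Consequently the computed $X'$ is within a tiny distance of the exact value of (2), which is

$$(X^{-1}+U^T\Delta U)^{-1}=(H'+E)^{-1}.$$

So each use of (2) *adds* a tiny amount to $E$, with a constant that is uniform as long as $\|E\|\le N^{-2}/100$. Formula (2) is used at most $mT=2^{O(L)}$ times, so $E$ stays tiny. This completes the induction and the proof of the Theorem. ■
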